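\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dGH}{d_{\mathrm{GH}}}
\newcommand{\dmax}{d_{\max}}

\title{Relaxing the Gromov--Hausdorff distance exactly\\ without a distortion gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
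Oles showed that the Gromov--Hausdorff distance between metric spaces of $n\ge m$ points can be recovered by minimizing a quadratic function over a polytope, provided that a parameter $c$ satisfies $c^\rho\ge\binom{n+m}{2}$. The distortion gap $\rho$ depends on the input and can be arbitrarily small. We add one scalar variable and a weight $\lambda$ to this relaxation, and prove that it is exact whenever $\lambda c^\rho\ge\binom{n+m}{2}$. The case $\lambda=1$ gives Oles's theorem. The case $\lambda=\binom{n+m}{2}$ is exact for all finite metric spaces and all $c>1$. The threshold is sharp up to a factor $1+O(1/m)$, and no fixed loss function can replace the new variable.

The gradient still takes $O(n^2m)$ time, and so does rounding any feasible point to a mapping pair without increasing the objective. We also lower the threshold of the original relaxation for random distances, and extend exactness to all compact metric spaces.
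\end{abstract}

\section*{Notation}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{rp{0.72\textwidth}}
$\delta^*$ & $2\dGH(X,Y)$, twice the Gromov--Hausdorff distance\\
$\dmax$ & $\max\{\diam X,\diam Y\}$\\
$n,\ m$ & cardinalities of finite $X$ and $Y$, with $n\ge m>1$\\
$N,\ M$ & $n+m$ and $\binom{n+m}{2}$\\
$\Gamma(p,q)$ & discrepancy $|d_X(x,x')-d_Y(y,y')|$ of $p=(x,y)$ and $q=(x',y')$\\
$\phi(u)$ & $c^u+c^{-u}-2$, for $u\ge0$ and a fixed $c>1$\\
$\ell_t(u)$ & $\max\{\phi(u)-\phi(t),0\}$
\end{tabular}
\end{center}

\section{Introduction}
The Gromov--Hausdorff distance compares two compact metric spaces without reference to a common ambient space. It is half the infimum of the distortion over all pairs of mappings $f:X\to Y$ and $g:Y\to X$ \cite{KO}. For finite spaces it is NP-hard to approximate within a factor below 3 \cite{AFN,Sch}, and it stays hard on unweighted trees \cite{BGP}. Recent algorithms cover special settings, such as planar point sets \cite{Maj} and alignment by rigid motions \cite{OCV}. General spaces are usually handled through relaxations. Most of them, including the Gromov--Wasserstein distance \cite{Mem11}, the modified Gromov--Hausdorff distance \cite{Mem12} and the semidefinite program of \cite{VBBW}, compute a different quantity.

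The relaxation of Oles \cite{Ole} is an exception. It charges $c^u+c^{-u}$ for each discrepancy $u$ between matched distances, and minimizes the total over the convex hull of the mapping pairs. Its gradient takes cubic time. By \cite[Theorem 2]{Ole}, the vertex nearest to any minimizer has the least distortion, provided that
\[
c\ge M^{1/\rho}.
\]
Here the distortion gap $\rho$ is the least difference between two distinct discrepancies. We know of no later improvement of this guarantee. Its hypothesis is out of reach for real-valued data: for clouds of 200 points rescaled to unit diameter, \cite{Ole} reports an average gap of $4.6\times10^{-17}$. At that gap, $c$ must have about $10^{17}$ digits.

Section \ref{sec:relax} removes the dependence on $\rho$. We introduce a variable level $t$, pay for it once, and penalize with a weight $\lambda$ only the part of each charge that exceeds the level. Theorem \ref{thm:main} shows that the result is exact when $\lambda c^\rho\ge M$, so that $\lambda=M$ works for every input. We then prove that this threshold is sharp, that changing the loss function alone cannot succeed, and that random distances need a much smaller $c$ even at $\lambda=1$. Section \ref{sec:solve} shows that gradients and lossless rounding take $O(n^2m)$ time, and Section \ref{sec:compact} treats infinite spaces. As in \cite{Ole}, exactness is a property of global minimizers, and finding one remains NP-hard. Proofs not given in the text are in the appendix.

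\section{Removing the distortion gap}
\label{sec:relax}

\subsection{Matrix formulation}
Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_m\}$, with distances $X_{ij}$ and $Y_{kl}$. The \emph{bi-mapping polytope} $\cS$ of \cite{Ole} consists of the block-diagonal matrices $\bS$ with row-stochastic blocks $\bF\in\mathbb R^{n\times m}$ and $\bG\in\mathbb R^{m\times n}$. We read row $a$ of $\bS$ as a probability distribution $\bP^a$ on $X\times Y$. It is carried by $\{x_i\}\times Y$ if $a=i\le n$, and by $X\times\{y_k\}$ if $a=n+k$. Put
\[
\bP=\sum_{a=1}^N\bP^a=\bF+\bG^T.
\]

The vertex set $\cR$ of $\cS$ is the set of mapping pairs. At a vertex $\bR$, row $a$ is a point mass at some $p_a$ of the form $(x,f(x))$ or $(g(y),y)$, and
\begin{equation*}
\dis\bR=\max_{a<b}\Gamma(p_a,p_b),\qquad \delta^*=\min_{\bR\in\cR}\dis\bR.\tag{$\star$}
\end{equation*}
The maximum is over $M$ pairs of rows. We call $\bR$ \emph{optimal} if $\dis\bR=\delta^*$. Let $\Delta$ be the set of values of $\Gamma$, so that $\rho$ is the least distance between distinct elements of $\Delta$.

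For $t\ge0$, define a symmetric bilinear form on matrices indexed by $X\times Y$:
\[
h_t(\bA,\bA')=\sum_{p,q\in X\times Y}A_pA'_q\,\ell_t(\Gamma(p,q)).
\]
In this notation, the objective of \cite{Ole} is $\sigma_c(\bS)=h_0(\bP,\bP)+4N^2$.

\subsection{Truncating the objective}
Fix $c>1$ and $\lambda\in[1,M]$. Our relaxation is
\begin{equation*}
\label{eq:relax}
\min_{\bS\in\cS,\ 0\le t\le\dmax}\tau(\bS,t),\qquad
\tau(\bS,t)=\phi(t)+\frac{\lambda}{2M}\,h_t(\bP,\bP).\tag{$\star\star$}
\end{equation*}
The objective is quadratic in $\bS$, and convex and piecewise linear in $\phi(t)$. Its slice $t=0$ is equivalent to $\sigma_c$. At a vertex,
\begin{equation}
\label{eq:vertex}
\tau(\bR,t)=\phi(t)+\frac{\lambda}{M}\sum_{a<b}\ell_t(\Gamma(p_a,p_b)).
\end{equation}
When $M/\lambda$ is an integer, minimizing \eqref{eq:vertex} over $t$ gives the mean of the $M/\lambda$ largest numbers $\phi(\Gamma(p_a,p_b))$. We borrow this representation of an upper tail from Rockafellar and Uryasev \cite{RU} and Ogryczak and Tamir \cite{OT}.

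\begin{restatable}{lemma}{lemvertex}
\label{lem:vertex}
Every $\bR\in\cR$ and $t\in[0,\dmax]$ satisfy
\[
\tau(\bR,t)\ge\frac{\lambda}{M}\phi(\dis\bR),\qquad \tau(\bR,\dis\bR)=\phi(\dis\bR).
\]
If $\lambda=1$, then also $\tau(\bR,t)\ge\tau(\bR,0)$.
\end{restatable}

\subsection{Returning to the vertices}
Let $\proj\bS$ be any vertex nearest to $\bS$ in the Euclidean norm. All vertices have the same norm, so $\proj\bS$ selects a largest entry in each row of $\bS$. That entry is at least $1/n$.

We compare $\proj\bS$ with the random vertex $\bR_\bS$ obtained by drawing each $p_a$ from $\bP^a$ independently. Rounding of this kind is standard over products of simplices \cite{RL}, and a related argument gives Monge maps for the semi-relaxed Gromov--Wasserstein distance \cite{CNW}.

\begin{restatable}{lemma}{lemround}
\label{lem:round}
Every feasible $(\bS,t)$ satisfies $\E\,\tau(\bR_\bS,t)\le\tau(\bS,t)$. If $(\bS,t)$ solves \eqref{eq:relax}, then so does $(\proj\bS,t)$.
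\end{restatable}

Let $(\bS,t)$ be a solution, and write $\dis(\proj\bS)=\delta^*+\gamma$. The two lemmas give
\begin{equation}
\label{eq:sandwich}
\frac{\lambda}{M}\phi(\delta^*+\gamma)\le\min\tau\le\phi(\delta^*).
\end{equation}
Since $\phi(u)=c^u(1-c^{-u})^2$, we have $\phi(\delta^*+\gamma)>c^\gamma\phi(\delta^*)$ whenever $\gamma>0$. In that case \eqref{eq:sandwich} forces $\lambda c^\gamma<M$. A positive $\gamma$ is also at least $\rho$.

Now take $\lambda=M$. Then $\gamma=0$ and $\min\tau=\phi(\delta^*)$, so $(\bR,\delta^*)$ is a solution for every optimal $\bR$. For an arbitrary feasible $(\bS,t)$, the lemmas give
\[
\tau(\bS,t)-\phi(\delta^*)\ge\E\left[\phi(\dis\bR_\bS)-\phi(\delta^*)\right].
\]
The bracket is never negative. With probability at least $n^{-2}$, the vertex $\bR_\bS$ agrees with $\proj\bS$ in two rows that realize $\dis(\proj\bS)$, and then $\dis\bR_\bS\ge\dis(\proj\bS)$. We have proved our main result.

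\begin{theorem}
\label{thm:main}
Let $X,Y$ be finite metric spaces, $c>1$ and $\lambda\in[1,M]$.
\begin{enumerate}
\item[(a)] If $(\bS,t)$ solves \eqref{eq:relax}, then $\gamma=\dis(\proj\bS)-\delta^*$ is zero or satisfies $\lambda c^\gamma<M$. In particular, $\proj\bS$ is optimal whenever
\[
\lambda c^\rho\ge\binom{n+m}{2}.
\]
\item[(b)] Let $\lambda=M$, with no condition on $c$ or $\rho$. Then $\min\tau=\phi(2\dGH(X,Y))$, and the projections of the solutions are exactly the optimal mapping pairs. Every feasible $(\bS,t)$ satisfies
\[
\phi(\dis(\proj\bS))-\phi(\delta^*)\le n^2\left(\tau(\bS,t)-\min\tau\right).
\]
\end{enumerate}
\end{theorem}

For $\lambda=1$, the lemmas show that $\min\tau$ is attained on the slice $t=0$. Each minimizer $\bS$ of $\sigma_c$ therefore gives a solution $(\bS,0)$, and (a) contains \cite[Theorem 2]{Ole}.

\subsection{Sharpness of the threshold}
Below the threshold, one large discrepancy can cost less than many slightly smaller ones. To exploit this, we construct spaces with just two reasonable alignments. The optimal one distorts almost every pair of rows by $\delta^*$. The other distorts a single pair by $\delta^*+\rho$, and the rest by at most half as much.

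\begin{restatable}{theorem}{thmsharp}
\label{thm:sharp}
Let $m\ge9$, $n\ge m+2$, $\rho>0$, $c>1$ and $\lambda\in[1,M]$ satisfy
\[
c^\rho<M\min\left\{\frac1\lambda,\ 1-\frac8m\right\}.
\]
Then there are metric spaces of $n$ and $m$ points, with distortion gap $\rho$, for which no solution of \eqref{eq:relax} projects to an optimal mapping pair.
\end{restatable}

For these cardinalities and every $\lambda\ge m/(m-8)$, the condition $\lambda c^\rho\ge M$ is thus necessary and sufficient for exactness on all inputs with gap $\rho$. For $\lambda=1$, the requirement of \cite{Ole} on $c^\rho$ is best possible up to the factor $1-8/m$.

One might hope to avoid the variable $t$ by replacing the exponential with a better loss. Given any $L:[0,\infty)^2\to[0,\infty)$ that vanishes on the diagonal, put
\[
\sigma_L(\bS)=\sum_{p=(x,y),\ q=(x',y')}P_pP_q\,L\left(d_X(x,x'),d_Y(y,y')\right).
\]
Call $L$ \emph{exact} for $X,Y$ if every minimizer of $\sigma_L$ over $\cS$ projects to an optimal vertex.

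\begin{restatable}{theorem}{thmloss}
\label{thm:loss}
Let $m\ge5$. No $L$ is exact for all pairs of $m$-point spaces of diameter $1$. If $B\ge4$ is an integer and $L$ is exact for all pairs of $m$-point spaces with distances in $\{0,\dots,4B\}$, then two positive values of $L$ on $\{0,\dots,4B\}^2$ have ratio at least $\left(m(m-4)/4\right)^{B-3}$.
\end{restatable}

\subsection{Random distances}
Theorem \ref{thm:main}(a) needs only the gap in $\Delta$ immediately above $\delta^*$. For random distances, that gap can be far wider than $\rho$. The argument is in the spirit of the isolation lemma of Beier and V\"ocking \cite{BV}.

\begin{restatable}{theorem}{thmrandom}
\label{thm:random}
Suppose that the distances in $X$ and $Y$ have a joint density, and that each has conditional density at most $\kappa$ given the others. If $\gamma>0$ and $\lambda c^\gamma\ge M$, then with probability at least $1-\kappa n^2m^2\gamma$ every solution of \eqref{eq:relax} projects to an optimal mapping pair. In contrast, if the distances are independent and uniform on $[1,2]$ and $m\ge4$, then $\rho=O((nm)^{-4})$ with probability at least $1/5$.
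\end{restatable}

Consider the uniform model with $n=m$ and a fixed failure probability. The unmodified objective $\sigma_c$ is then exact for $\log c$ of order $n^4\log n$. With probability at least $1/5$, the condition of \cite{Ole} asks for order $n^8\log n$ or more.

\section{Solving the truncated relaxation}
\label{sec:solve}
We count arithmetic operations, comparisons and exponentials at unit cost. The rows of both distance matrices are sorted once, in $O(n^2\log n)$ time, which we omit below.

\subsection{Gradient and rounding}
Define
\[
\bT(\bA)_{ik}=\sum_{j,l}A_{jl}\,\ell_t(|X_{ij}-Y_{kl}|),
\]
so that $h_t(\bA',\bA)=\langle\bA',\bT(\bA)\rangle$. The gradient of $\tau$ in $\bF$ is $\frac{\lambda}{M}\bT(\bP)$, and the gradient in $\bG$ is its transpose.

At $t=0$ the loss is a short sum of products of a function of $X_{ij}$ and a function of $Y_{kl}$. This is the source of the cubic cost in \cite{Ole}, and earlier in \cite{PCS}. Truncation destroys the factorization, and direct summation costs $n^2m^2$ operations. However, the loss still factors on each of three intervals of $X_{ij}-Y_{kl}$, which is enough for cumulative sums along sorted rows. Recursive summation was used for Gromov--Wasserstein gradients on uniform grids in \cite{ZWF}. Here the metrics are arbitrary.

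\begin{restatable}{theorem}{thmgrad}
\label{thm:grad}
Given a feasible $(\bS,t)$, one can compute $\tau(\bS,t)$, its gradient in $\bS$, and a vertex $\bR$ with $\tau(\bR,t)\le\tau(\bS,t)$ in $O(n^2m)$ time and $O(n^2)$ memory. If $\lambda=M$, this vertex satisfies $\phi(\dis\bR)\le\tau(\bS,t)$.
\end{restatable}

This rounding eliminates the factor $n^2$ of Theorem \ref{thm:main}(b). A Frank--Wolfe iteration \cite{FW} at a fixed level also takes $O(n^2m)$ time, since linear minimization over $\cS$ splits by rows and exact line search needs one more application of $\bT$.

\subsection{Stationary points}
Call $(\bS,t)$ \emph{$\epsilon$-stationary} if the Frank--Wolfe gap $\max_{\bS'\in\cS}\langle\bS-\bS',\nabla_\bS\tau(\bS,t)\rangle$ is at most $\epsilon$, and no change of $t$ alone lowers $\tau$ by more than $\epsilon$.

Such a point can be found by a greedy form of the block-coordinate Frank--Wolfe method \cite{LJSP}. Round the starting point by Theorem \ref{thm:grad} and choose the best level. While the gap exceeds $\epsilon$, take a full Frank--Wolfe step in the row that contributes most to it. Once the gap is at most $\epsilon$, find the best level again. If moving to it gains more than $\epsilon$, move and resume the row steps. Otherwise stop.

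\begin{restatable}{theorem}{thmdescent}
\label{thm:descent}
For every $\lambda\in[1,M]$ and $\epsilon>0$, this procedure never increases $\tau$, and it stops at an $\epsilon$-stationary point in total time $O\left(n^2m\left(1+\phi(\dmax)/\epsilon\right)\right)$.
\end{restatable}

\subsection{The choice of $c$ and $\lambda$}
Exactness no longer restricts $c$, so we may take $c=e^{1/\dmax}$. Then
\[
(u/\dmax)^2\le\phi(u)\le1.1\,(u/\dmax)^2\qquad(0\le u\le\dmax),
\]
and all entries of the Hessian of $\tau$ in $\bS$ lie in $[0,1.1]$. The time in Theorem \ref{thm:descent} becomes $O(n^2m/\epsilon)$ for $\epsilon\le1$. By comparison, the Hessian of $\sigma_c$ at its threshold has entries ranging from $8$ to more than $M^{\dmax/\rho}$.

A large $\lambda$ does create local minima. Suppose that more than $M/\lambda$ pairs of rows attain $\dis\bR$. These pairs keep weight above $M/\lambda$ near $\bR$, so $(\bR,\dis\bR)$ is a local minimum. This suggests raising $\lambda$ gradually, although we have not tested that numerically. Alternatively, the level can be frozen. By Lemma \ref{lem:round}, $\min_\bS h_t(\bP,\bP)=0$ if and only if $t\ge\delta^*$. Bisection over $\Delta$ therefore finds $\delta^*$ from $O(\log n)$ quadratic programs over $\cS$, each with bounded coefficients and $O(n^2m)$-time gradients.

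\section{Compact spaces}
\label{sec:compact}
Let $X,Y$ be compact, with at least one of them infinite. Such spaces need not have a positive distortion gap. Choose fully supported Borel probability measures $\mu$ on $X$ and $\nu$ on $Y$. In place of $\cS$, take the convex set of measures $\pi=\frac12(\pi_1+\pi_2)$ on $X\times Y$, where $\pi_1$ has first marginal $\mu$ and $\pi_2$ has second marginal $\nu$. The two parts are semi-couplings in the sense of \cite{CNW}. For $0\le t\le\dmax$, put
\[
H_t(\pi)=\iint\ell_t(\Gamma(p,q))\,d\pi(p)\,d\pi(q),\qquad
\tau_\lambda(\pi,t)=\phi(t)+\lambda H_t(\pi).
\]

Lower bounds on the mass of balls are the usual link between convergence of metric measure spaces and convergence of their supports \cite{ALW}. Let $v(r)$ be the infimum of the masses of closed $r$-balls in $X$ and $Y$. It is positive for $r>0$, by compactness. The role of $M$ passes to $\Lambda(r)=2/v(r)^2$.

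\begin{restatable}{theorem}{thmcompact}
\label{thm:compact}
In this setting the following hold.
\begin{enumerate}
\item[(a)] If $\lambda\ge\Lambda(r)$, then $\delta^*-6r\le\phi^{-1}(\inf\tau_\lambda)\le\delta^*$.
\item[(b)] The objective
\[
\widehat\tau(\pi,t)=\inf_{r>0}\left[\phi^{-1}\left(\tau_{\Lambda(r)}(\pi,t)\right)+7r\right]
\]
has minimum $2\dGH(X,Y)$. A feasible $(\pi,t)$ attains it if and only if $t=\delta^*$ and $\supp\pi$ is a correspondence of least distortion.
\item[(c)] Fix $c$ and an integer $k\ge1$. Among spaces with $v(r)\ge(r/k)^k$ for $r\le1$, the supremum of the error $\delta^*-\phi^{-1}(\inf\tau_\lambda)$ is $\Theta(\lambda^{-1/(2k)})$ as $\lambda\to\infty$.
\end{enumerate}
\end{restatable}

\appendix
\section{Proofs}
We use twice the elementary inequality
\begin{equation}
\label{eq:hinge}
\phi(t)+\beta\,\ell_t(u)\ge\min\{1,\beta\}\,\phi(u)\qquad(\beta\ge0),
\end{equation}
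which follows from $\phi(t)+\ell_t(u)=\max\{\phi(t),\phi(u)\}$.

\lemvertex*
\begin{proof}
Keep only a largest term of the sum in \eqref{eq:vertex}, and apply \eqref{eq:hinge} with $\beta=\lambda/M$. This gives the inequality. At $t=\dis\bR$ the whole sum vanishes. For $\lambda=1$, the right side of \eqref{eq:vertex} is the mean of $\max\{\phi(t),\phi(\Gamma(p_a,p_b))\}$ over $a<b$, which is nondecreasing in $t$.
\end{proof}

\lemround*
\begin{proof}
Distinct rows are drawn independently, and $h_t(\bP^a,\bP^a)\ge0$. Hence
\[
\E\sum_{a<b}\ell_t(\Gamma(p_a,p_b))=\sum_{a<b}h_t(\bP^a,\bP^b)\le\tfrac12h_t(\bP,\bP),
\]
which is the first claim. If $(\bS,t)$ is a solution, then $\tau(\bR_\bS,t)$ is never below $\min\tau$ and has mean at most $\min\tau$. So every outcome of positive probability gives a solution, and $\proj\bS$ is such an outcome.
\end{proof}

\thmsharp*
\begin{proof}
\emph{The spaces.} Take $0<\delta<\delta'\le2\delta$ and $B>\delta'$. For $i\ne j$, set
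\[
d_Y(y_i,y_j)=\begin{cases}
2B,&|i-j|=1,\\
3B,&|i-j|>1,\ i+j<m+1,\\
4B,&|i-j|>1,\ i+j=m+1,\\
3B+\delta,&|i-j|>1,\ i+j>m+1.
\end{cases}
\]
These values lie in $[2B,4B]$, so $d_Y$ is a metric. Call $\{i,j\}$ \emph{flipped} if $|i-j|>1$ and $i+j\ne m+1$. The reversal $\iota(y_i)=y_{m+1-i}$ changes the distance of each flipped pair by exactly $\delta$, and preserves all other distances.

Let $f_0$ map an $n$-point set $X$ onto $Y$, with fibers $C_i=f_0^{-1}(y_i)$ of size at most $\lceil n/m\rceil$ and with $|C_1|,|C_3|\ge2$. This is possible because $n\ge m+2$. Fix $w_1\in C_1$ and $w_3\in C_3$. For distinct $x\in C_i$ and $x'\in C_j$, set
\[
d_X(x,x')=\begin{cases}
\delta'/2,&i=j,\\
3B+\frac{\delta'}2\left|\{x,x'\}\cap\{w_1,w_3\}\right|,&\{i,j\}=\{1,3\},\\
d_Y(y_i,y_j),&\text{otherwise.}
\end{cases}
\]
Distances between different fibers lie in $[2B,4B]$. The distances from two points of one fiber to any third point differ by at most $\delta'/2$. Hence $d_X$ is a metric.

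\emph{The two alignments.} Suppose $(f,g)$ has distortion at most $\delta'$. Comparing $(g(y),y)$ with $(g(y),f(g(y)))$ gives $d_Y(y,f(g(y)))\le\delta'<2B$. So $f\circ g$ is the identity, and $f$ is onto. Points with the same image under $f$ are within $\delta'$ of each other, so they lie in the same $C_i$. The $m$ fibers of $f$ thus refine the $m$ sets $C_i$, and must equal them. Therefore $f=\theta\circ f_0$ for a permutation $\theta$ of $Y$. Since $B>\delta'$, a distance $2B$ can only be matched with $2B$. So $\theta$ is an automorphism of the path $y_1,\dots,y_m$, that is, the identity or $\iota$. In both cases every $p_a$ lies on the graph of $f$.

If $f=f_0$, the points $w_1,w_3$ have discrepancy $\delta'$. Let $\bR_0$ consist of $f_0$ and a right inverse that avoids $w_1$ and $w_3$. Exactly one pair of its rows has discrepancy $\delta'$, and all others have at most $\delta'/2$. Thus
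\begin{equation}
\label{eq:bad}
\tau(\bR_0,0)\le\frac{\lambda}{M}\phi(\delta')+\lambda\,\phi(\delta'/2).
\end{equation}

Now let $f=\iota\circ f_0$. Within a fiber, the discrepancy is at most $\delta'/2\le\delta$. Between $C_1$ and $C_3$ it is $\delta$, $\delta-\delta'/2$ or $\delta'-\delta$, because $d_Y(y_m,y_{m-2})=3B+\delta$. Between any other two fibers $C_i,C_j$ it is $\delta$ if $\{i,j\}$ is flipped, and $0$ if not. Hence $\delta^*=\delta$, and the optimal vertices consist of $\iota\circ f_0$ and one of its right inverses.

\emph{The cost of an optimal vertex $\bR$.} Label row $a$ by $i$ if the first coordinate of $p_a$ lies in $C_i$. Since $N\ge2m$, label $i$ occurs $|C_i|+1\le\lceil N/m\rceil\le3N/(2m)$ times. A row labeled $i$ has discrepancy $\delta$ with every row labeled $j$, with at most five exceptional values of $j$. These are $i-1$, $i$, $i+1$, $m+1-i$ and, when $i\in\{1,3\}$, the other element of $\{1,3\}$. So at least
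\[
\frac N2\left(N-\frac{15N}{2m}\right)\ge\left(1-\frac8m\right)M
\]
pairs of rows have discrepancy $\delta$. By \eqref{eq:vertex} and \eqref{eq:hinge}, for all $t$,
\begin{equation}
\label{eq:good}
\tau(\bR,t)\ge\min\{1,\lambda(1-8/m)\}\,\phi(\delta).
\end{equation}

\emph{The parameters.} Take $\delta=(2k-1)\rho$, $\delta'=2k\rho$ and $B=3k\rho$ for a positive integer $k$. All distances are multiples of $\rho$, and $\delta,\delta'\in\Delta$, so the distortion gap is $\rho$. As $k\to\infty$, the right side of \eqref{eq:bad} divided by $\phi(\delta)$ tends to $\lambda c^\rho/M$. By hypothesis this is less than $\min\{1,\lambda(1-8/m)\}$. For large $k$, \eqref{eq:good} then shows that no optimal vertex is part of a solution. Lemma \ref{lem:round} completes the proof.
\end{proof}

\thmloss*
\begin{proof}
Define $Y$ as in the previous proof, for any $0<\delta<\delta'\le2\delta$ with $\delta'<B$. Let $X$ be a copy of $Y$ in which the distance between $y_1$ and $y_3$ is raised to $3B+\delta'$. Both spaces have diameter $4B$. The classification above applies with singleton fibers. Only two mapping pairs have distortion at most $\delta'$: the identity, with distortion $\delta'$, and the reversal, with distortion $\delta$.

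Write $\psi(u)=L(3B+u,3B)$. For a bijection and its inverse, the nonzero entries of $\bP$ equal 2. So $\sigma_L=8\psi(\delta')$ at the identity. At the reversal, each flipped pair with $i+j>m+1$ contributes $8\psi(\delta)$. The number of these pairs is at least
\[
\frac12\left(\binom m2-(m-1)-\frac m2\right)\ge K,\qquad\text{where }K=\frac{m(m-4)}4>1.
\]
The proof of Lemma \ref{lem:round} shows that $\sigma_L$ attains its minimum at a vertex. If $L$ is exact for $X,Y$, the reversal is the only such vertex, and hence
\begin{equation}
\label{eq:growth}
\psi(\delta')>K\psi(\delta)\ge0.
\end{equation}

For the first claim, take $B=1/4$. Then \eqref{eq:growth} with $\delta=B/4$ and $\delta'=B/2$ gives $\psi(B/2)>0$. Dividing $[B/2,3B/4]$ into $k$ equal steps gives $\psi(3B/4)>K^k\psi(B/2)$ for every $k$, which is impossible. For the second claim, the steps $1,2,\dots,B-1$ give $\psi(2)>0$ and $\psi(B-1)>K^{B-3}\psi(2)$.
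\end{proof}

\thmrandom*
\begin{proof}
Treat the $n'=\binom n2$ distances $\xi$ of $X$ and the $m'=\binom m2$ distances $\eta$ of $Y$ as variables. Every element of $\Delta$ is the value of one of the linear forms $\pm(\xi-\eta)$, $\xi$, $\eta$, $0$. By $(\star)$, $\delta^*$ is a minimum of maxima of these forms. This formula defines it for all real values of the variables. In each variable it is continuous and piecewise linear, with slopes in $\{-1,0,1\}$. Almost surely the forms take distinct values, and then $\delta^*$ locally coincides with one form $\omega^*$.

By Theorem \ref{thm:main}(a), failure requires a form $\omega$ with $0<\omega-\delta^*\le\gamma$. There are two cases.

First, some variable of $\omega$ may have a different coefficient in $\omega^*$. Fix $\omega$ and this variable, and condition on all other variables. Then $\omega-\delta^*$ is monotone with integer slopes. The set on which it lies in $(0,\gamma]$ and has nonzero slope therefore has length at most $\gamma$, and probability at most $\kappa\gamma$. There are $4n'm'+n'+m'$ choices of the form and the variable.

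Otherwise, $\omega$ is a single variable and $\omega-\omega^*$ is another variable, whose value lies in $(0,\gamma]$. This has probability at most $(n'+m')\kappa\gamma$. The two cases total at most $(2n'+1)(2m'+1)\kappa\gamma\le\kappa n^2m^2\gamma$.

For the uniform model, choose two disjoint groups of $\lfloor n'/2\rfloor$ distances in $X$, and two of $\lfloor m'/2\rfloor$ distances in $Y$. There are $Q=\lfloor n'/2\rfloor^2\lfloor m'/2\rfloor^2\ge81$ quadruples $(\xi,\xi',\eta,\eta')$ with one entry from each group. Let $Z$ count those with $|(\xi-\eta)-(\xi'-\eta')|\le1/Q$.

The difference has density $\frac23-u^2+\frac12|u|^3$ for $|u|\le1$, which exceeds $\frac12$ on $[-1/Q,1/Q]$. So $\E Z\ge1$. Of two distinct quadruples, each has a variable that the other lacks, so both are counted with probability at most $4/Q^2$. By the Cauchy--Schwarz inequality,
\[
\mathbb P[Z>0]\ge\frac{(\E Z)^2}{\E Z+4}\ge\frac15.
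\]
Almost surely $|\xi-\eta|\ne|\xi'-\eta'|$ for all quadruples, and then $Z>0$ implies $\rho\le1/Q$.
\end{proof}

\thmgrad*
\begin{proof}
Let $\bA$ be any $n\times m$ matrix, and fix $i$ and $l$. With $J_k=\{j:|X_{ij}-Y_{kl}|>t\}$,
\[
\sum_jA_{jl}\,\ell_t(|X_{ij}-Y_{kl}|)
=c^{-Y_{kl}}\sum_{j\in J_k}A_{jl}c^{X_{ij}}
+c^{Y_{kl}}\sum_{j\in J_k}A_{jl}c^{-X_{ij}}
-(c^t+c^{-t})\sum_{j\in J_k}A_{jl}.
\]
When $j$ is ordered by $X_{ij}$, the set $J_k$ is a disjoint union of a prefix and a suffix. All prefix and suffix sums of the three sequences on the right take $O(n)$ time. As $k$ runs in order of $Y_{kl}$, both cut points move in one direction only. So the left side is found for all $k$ in $O(n+m)$ time.

Summing over $l$ gives row $i$ of $\bT(\bA)$ in $O(nm)$ time. Exchanging the roles of $X$ and $Y$ gives any one column in $O(n^2)$ time. Neither computation needs more than $O(n)$ working memory beyond the matrices and their sorted orders. The $n$ rows of $\bT(\bP)$ yield the value and the gradient.

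To round, process the rows $a=1,\dots,N$ in turn. For the current $\bP$, put $\bQ=\bP-\bP^a$, so that
\[
h_t(\bP,\bP)=h_t(\bQ,\bQ)+2\langle\bP^a,\bT(\bQ)\rangle+h_t(\bP^a,\bP^a).
\]
Among the pairs available to row $a$, choose one that minimizes $\bT(\bQ)$, and replace $\bP^a$ by the point mass there. The second term does not increase, and the nonnegative third term becomes zero. This needs one row of $\bT(\bQ)$ if $a\le n$, and one column otherwise. The total time is $n\,O(nm)+m\,O(n^2)$. The last claim follows from Lemma \ref{lem:vertex}.
\end{proof}

\thmdescent*
\begin{proof}
At a vertex, the right derivative of \eqref{eq:vertex} in $\phi(t)$ is $1-\frac{\lambda}{M}\left|\{a<b:\Gamma(p_a,p_b)>t\}\right|$. So the $\lceil M/\lambda\rceil$-th largest discrepancy is a best level, and linear-time selection finds it in $O(n^2)$ time. After the first choice of level, $0\le\tau\le\phi(\dmax)$ by Lemma \ref{lem:vertex}.

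The gap is $\sum_ag_a$, where $g_a=\frac{\lambda}{M}\left(\bT(\bP)_{p_a}-\bT(\bP)_{p'_a}\right)$ and $p'_a$ minimizes $\bT(\bP)$ among the pairs available to row $a$. Expanding the quadratic shows that replacing $p_a$ by $p'_a$ changes $\tau$ by
\[
-g_a-\frac{\lambda}{M}\ell_t(\Gamma(p_a,p'_a))\le-g_a.
\]
Each row step therefore gains more than $\epsilon/N$, and there are at most $N\phi(\dmax)/\epsilon$ of them. A row step changes two entries of $\bP$, so $\bT(\bP)$ and all $g_a$ can be updated in $O(nm)$ time.

There are at most $\phi(\dmax)/\epsilon$ later changes of level. Each is followed by an $O(n^2m)$-time recomputation of $\bT(\bP)$. Every search for a level either causes such a change or ends the procedure. Adding these costs gives the bound, and the stopping rule is the definition of $\epsilon$-stationarity.
\end{proof}

\thmcompact*
\begin{proof}
We first find a feasible $\pi^*$ with $H_{\delta^*}(\pi^*)=0$. Given $\epsilon>0$, take $(f,g)$ of distortion at most $\delta^*+\epsilon$. Partition each space into finitely many Borel sets of diameter at most $\epsilon$, and replace each mapping on each set by its value at one point of that set. The new mappings $f,g$ are Borel and have distortion at most $\delta^*+3\epsilon$. The measure $\frac12\left((\mathrm{id},f)_\#\mu+(g,\mathrm{id})_\#\nu\right)$ is feasible, and $H_{\delta^*}\le\phi(\delta^*+3\epsilon)-\phi(\delta^*)$ at it. The feasible set is weakly compact and $H_{\delta^*}$ is weakly continuous, so any limit point as $\epsilon\to0$ serves as $\pi^*$.

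(a) The pair $(\pi^*,\delta^*)$ gives the upper bound. For the lower bound, fix $(\pi,t)$. In each space, choose a maximal family of disjoint closed $r$-balls. It is finite, because each ball has mass at least $v(r)$. By maximality, every point is within $2r$ of the center of some chosen ball, and so within $3r$ of each point of that ball.

For each chosen $U\subseteq X$, draw a point of $X\times Y$ from $\pi_1$ conditioned on $U\times Y$. For each chosen $V\subseteq Y$, draw one from $\pi_2$ conditioned on $X\times V$. Make the draws independent, and call them $p_1,p_2,\dots$. Their laws sum to at most $2\pi/v(r)$, so
\[
\E\sum_{a<b}\ell_t(\Gamma(p_a,p_b))\le\frac12\cdot\frac{4}{v(r)^2}H_t(\pi)\le\lambda H_t(\pi).
\]
Some outcome therefore satisfies $\phi\left(\max_{a<b}\Gamma(p_a,p_b)\right)\le\tau_\lambda(\pi,t)$. Let $f(x)$ be the second coordinate of a sample whose first coordinate is within $3r$ of $x$, and define $g$ symmetrically. Every $(x,f(x))$ and $(g(y),y)$ arises from a sample by moving one coordinate by at most $3r$. Hence $(f,g)$ has distortion at most $\phi^{-1}(\tau_\lambda(\pi,t))+6r$, and this number is at least $\delta^*$.

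(b) The projections of $\supp\pi$ are closed and have full measure under $\mu$ and $\nu$, so $\supp\pi$ is always a correspondence. By continuity of $\Gamma$, $H_t(\pi)=0$ if and only if $\dis(\supp\pi)\le t$. In that case
\[
\widehat\tau(\pi,t)=t\ge\dis(\supp\pi)\ge\delta^*,
\]
with equality throughout at $(\pi^*,\delta^*)$.

Suppose instead that $H_t(\pi)>0$. An infinite space contains arbitrarily many disjoint balls of a small common radius, so $\Lambda(r)\to\infty$ as $r\to0$. The bracket defining $\widehat\tau$ thus exceeds $\delta^*+1$ for all $r$ below some $r_0>0$. For $r\ge r_0$ it is at least $\delta^*+r_0$, by (a). Hence $\widehat\tau(\pi,t)>\delta^*$.

(c) For the upper bound, apply (a) with $r=k(2/\lambda)^{1/(2k)}$. For the lower bound, put $s=(8\lambda)^{-1/(2k)}<1$. Let $X$ be $[0,1]^k$ with the $1$-norm metric, and let $Y$ be the same set with the metric $\min\{d_X,k-s\}$. With Lebesgue measure on both, $v(r)\ge(r/k)^k$ for $r\le1$. The diameters differ by $s$ and the identity has distortion $s$, so $\delta^*=s$.

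Under the identity, two points have positive discrepancy only if each of their coordinates differs by more than $1-s$. That event has probability $s^{2k}$. Hence
\[
\inf\tau_\lambda\le\lambda s^{2k}\phi(s)=\frac{\phi(s)}8=\frac{\phi(s/2)\left(\phi(s/2)+4\right)}8\le\phi(s/2)
\]
for large $\lambda$, and the error is at least $s/2$.
\end{proof}

\begin{thebibliography}{VBBW16}
\small
\bibitem[AFN+18]{AFN} P.~K. Agarwal, K.~Fox, A.~Nath, A.~Sidiropoulos, Y.~Wang. Computing the Gromov--Hausdorff distance for metric trees. \emph{ACM Trans. Algorithms} 14, 2018.
\bibitem[ALW16]{ALW} S.~Athreya, W.~L\"ohr, A.~Winter. The gap between Gromov-vague and Gromov--Hausdorff-vague topology. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem[BGP26]{BGP} J.~Breitung, T.~Gervens, J.~P\"orzgen. Graph distortion distances, Gromov--Hausdorff and the hardness of Gromov--Wasserstein. arXiv:2610.16926.
\bibitem[BV06]{BV} R.~Beier, B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.
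\bibitem[CNW24]{CNW} R.~A. Clark, T.~Needham, T.~Weighill. Generalized dimension reduction using semi-relaxed Gromov--Wasserstein distance. arXiv:2405.15959.
\bibitem[FW56]{FW} M.~Frank, P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 1956.
\bibitem[KO99]{KO} N.~J. Kalton, M.~I. Ostrovskii. Distances between Banach spaces. \emph{Forum Math.} 11, 1999.
\bibitem[LJSP13]{LJSP} S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt, P.~Pletscher. Block-coordinate Frank--Wolfe optimization for structural SVMs. \emph{ICML}, 2013.
\bibitem[Maj26]{Maj} S.~Majhi. A constant-factor approximation of the Gromov--Hausdorff distance in the plane. arXiv:2606.17051.
\bibitem[M\'em11]{Mem11} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11, 2011.
\bibitem[M\'em12]{Mem12} F.~M\'emoli. Some properties of Gromov--Hausdorff distances. \emph{Discrete Comput. Geom.} 48, 2012.
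\bibitem[OCV27]{OCV} V.~Oles, B.~Cecil, K.~R. Vixie. Approximating the Gromov--Hausdorff distance restricted to Euclidean isometries. arXiv:2612.46158.
\bibitem[Ole23]{Ole} V.~Oles. Computing the Gromov--Hausdorff distance using gradient methods. arXiv:2307.13660.
\bibitem[OT03]{OT} W.~Ogryczak, A.~Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Inform. Process. Lett.} 85, 2003.
\bibitem[PCS16]{PCS} G.~Peyr\'e, M.~Cuturi, J.~Solomon. Gromov--Wasserstein averaging of kernel and distance matrices. \emph{ICML}, 2016.
\bibitem[RL06]{RL} P.~Ravikumar, J.~Lafferty. Quadratic programming relaxations for metric labeling and Markov random field MAP estimation. \emph{ICML}, 2006.
\bibitem[RU00]{RU} R.~T. Rockafellar, S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2, 2000.
\bibitem[Sch17]{Sch} F.~Schmiedl. Computational aspects of the Gromov--Hausdorff distance and its application in non-rigid shape matching. \emph{Discrete Comput. Geom.} 57, 2017.
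\bibitem[VBBW16]{VBBW} S.~Villar, A.~S. Bandeira, A.~J. Blumberg, R.~Ward. A polynomial-time relaxation of the Gromov--Hausdorff distance. arXiv:1610.05214.
\bibitem[ZWF+24]{ZWF} W.~Zhang, Z.~Wang, J.~Fan, H.~Wu, Y.~Zhang. Fast gradient computation for Gromov--Wasserstein distance. \emph{J. Mach. Learn.} 3, 2024.
\end{thebibliography}

\end{document}
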